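# Propagation of Approximate Fixed Points beyond a Convex Body in Superreflexive Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hybrid projection algorithms in uniformly convex spaces rely on Bruck's theorem that a nonexpansive mapping which nearly fixes a bounded set nearly fixes its convex hull. For a bounded convex body in any superreflexive Banach space, we determine exactly which further points must be nearly fixed. They form the hull cut out by the hyperplanes that are ranges of projections of norm close to one. The proof gives a polynomial propagation estimate for all pseudocontractions. It follows that, in a superreflexive space, all everywhere defined pseudocontractions satisfy a common doubling inequality if and only if the norms of the hyperplane projections are bounded away from one. We verify this condition for Schatten classes (over Hilbert spaces of dimension at least three), for $W_0^{1,p}$ with the gradient norm and for Hardy spaces, when $1<p<\infty$ and $p\ne2$. It also holds for a dense open set of equivalent norms on each separable infinite-dimensional superreflexive space.

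## 1. Introduction

Throughout, $E$ is a real Banach space of dimension at least two, $B$ is its closed unit ball, and
$$J(x)=\{j\in E^*: j(x)=\|x\|^2=\|j\|^2\}.$$
A mapping $T:C\to E$, where $C\subset E$, is a *pseudocontraction* if for all $x,y\in C$ some $j\in J(x-y)$ satisfies
$$j\big((I-T)x-(I-T)y\big)\ge0. \tag{1.1}$$
It is *$\lambda$-strict*, with $\lambda>0$, if the right side can be replaced by $\lambda\|(I-T)x-(I-T)y\|^2$. Nonexpansive mappings satisfy (1.1) for every $j\in J(x-y)$. We call $\|x-Tx\|$ the *residual* of $T$ at $x$.

In 1981, Bruck [2] showed that, in a uniformly convex space, a nonexpansive mapping with small residual on a bounded set has small residual on its convex hull. In 2008, Matsushita and Takahashi [3] built a strongly convergent algorithm on this fact. Following later work of Kang and Wang, the paper [1] treated strict pseudocontractions $T_1,\dots,T_N:C\to C$ by the scheme
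$$Z_n=\Big\{z\in C:\sum_{i=1}^N\|z-T_iz\|\le t_n\|x_n-y_n\|\Big\},\qquad x_{n+1}=P_{\overline{\mathrm{co}}\,Z_n}x_0. \tag{1.2}$$
Here $y_n$ is a convex combination of the points $T_ix_n$, $0<t_n\to0$, and $P$ denotes the metric projection.

These papers use the convex hull because it consists of approximate fixed points. We ask for the largest hull with this property. The answer depends on a linear invariant. For $0\ne f\in E^*$, write $(f\otimes v)x=f(x)v$ and put
$$\pi(f)=\inf\{\|I-f\otimes v\|: f(v)=1\}-1,\qquad \pi(E)=\inf_{f\ne0}\pi(f).$$
Thus $1+\pi(f)$ is the infimum of the norms of the projections onto $\ker f$. For a nonempty bounded set $U$ and $0<\eta\le1$, let $\sigma_U(f)=\sup f(U)$ and define
$$H_\eta(U)=\{y: f(y)\le\sigma_U(f)\text{ whenever }\pi(f)<\eta\},\qquad H(U)=\overline{\bigcup_{\eta}H_\eta(U)}. \tag{1.3}$$
In a Hilbert space $H(U)=\overline{\mathrm{co}}\,U$. If $\pi(E)>0$, then $H(U)=E$.

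For exact fixed points, the relevance of norm-one projections is classical; see Bruck [4], Beauzamy and Maurey [5], and Davis and Enflo [6]. For example, in a smooth, strictly convex, finite-dimensional space, a nonexpansive retract with interior is an intersection of half-spaces bounded by norm-one complemented hyperplanes. This is the closest earlier work. It passes to tangent half-spaces of the fixed point set and gives no estimate for residuals.

The linear invariant has also been studied. Franchetti [7] and Rolewicz [8] treated $L^p[0,1]$, and related rank-one estimates appear in [9]. Bosznay and Garay [10] considered generic finite-dimensional norms, and Kobos [11] obtained lower bounds that depend on the dimension. The recent preprint [12] shows that continuous locally compact accretive mappings on certain spaces are constant.

In this paper we prove the following for superreflexive $E$.

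* A residual bound for a pseudocontraction on a neighbourhood of a bounded convex set $S$ extends to $H_\eta(S)$ with a polynomial loss, provided the domain is large enough (Theorem 3.3).
* If $\overline{\mathrm{co}}\,U$ has interior, and either $U$ is convex or $E$ is uniformly convex, then $H(U)$ is exactly the set of points that nonexpansive mappings must nearly fix when they nearly fix $U$ (Theorem 3.4).
* The condition $\pi(E)>0$ characterizes both a doubling inequality and polynomial growth for pseudocontractions of $E$ (Theorem 3.5). Theorems 3.6 and 3.7 give classical and generic examples.

The model for these statements is Holmgren's uniqueness theorem for convex sets [13, Section 8.6]. Hyperplanes with small $\pi(f)$ play the part of the characteristic hyperplanes. The auxiliary function in Lemma 3.2 is in the spirit of the mean value inequalities of Clarke and Ledyaev [14].

## 2. Preliminaries

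A Banach space is *superreflexive* if it has an equivalent uniformly convex norm. Such a space is reflexive. All uniformly convex, uniformly smooth and finite-dimensional spaces are superreflexive.

The set $H_\eta(U)$ is closed and convex, contains $U$, and equals $H_\eta(\overline{\mathrm{co}}\,U)$. The operation $H_\eta$ commutes with translations and positive dilations.

**Lemma 2.1** (see [15, 16]). *If $E$ is superreflexive, there are $q\in(1,2]$, $L\ge1$ and an equivalent smooth norm $|\cdot|\ge\|\cdot\|$ such that*
$$|u+w|^q\le|u|^q+D_u(w)+L\|w\|^q\qquad(u,w\in E), \tag{2.1}$$
*where $D_u\in E^*$ is the derivative of $|\cdot|^q$ at $u$.*

**Lemma 2.2** (see [2]). *Let $E$ be uniformly convex and $R>0$. There is a function $\omega$, with $\omega(\varepsilon)\to0$ as $\varepsilon\to0$, having the following property. If $C$ is closed and convex, $T:C\to E$ is nonexpansive, and its residual is at most $\varepsilon$ on $U\subset C\cap RB$, then its residual is at most $\omega(\varepsilon)$ on $\overline{\mathrm{co}}\,U$.*

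**Lemma 2.3** (see [17, 18]). *Let $C$ be a closed convex subset of a uniformly convex, 2-uniformly smooth space, and let $T:C\to C$ be a strict pseudocontraction. Then $(1-\alpha)I+\alpha T$ is nonexpansive for small $\alpha>0$. Moreover, $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$ imply $Tx=x$.*

We also need three elementary facts.

**Lemma 2.4.** *Let $\|f\|=1$ and $0<\eta\le1$.*

(a) *If $\pi(f)<\eta/2$ and $\|g\|\le1$, then $\pi(f+\frac{\eta}{20}g)<\eta$.*

(b) *If $f(v)=1$ and $s\in\mathbb R$, then $Gx=x-(f(x)-s)^+v$ has Lipschitz constant at most $\|I-f\otimes v\|$.*

(c) *If $E$ is smooth and finite-dimensional, $v\ne0$ and $\|I-f\otimes v\|\le1$, then $f(v)>0$ and $(Jh)(v)=0$ for all $h\in\ker f$.*

*Proof.* (a) Choose $v$ with $f(v)=1$ and $\|I-f\otimes v\|<1+\eta/2$. Then $\|v\|\le5/2$. For $s=\eta/20$ and $f'=f+sg$, we have $f'(v)\ge7/8$ and
$$\Big\|f-\frac{f'}{f'(v)}\Big\|=\frac{s\|g(v)f-g\|}{f'(v)}\le4s.$$
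So the projection $I-f'\otimes v/f'(v)$ is within $10s=\eta/2$ of $I-f\otimes v$.

(b) With $h=x-y$, we have $Gx-Gy=(1-\theta)h+\theta(I-f\otimes v)h$ for some $\theta\in[0,1]$. A nonzero projection has norm at least one, which gives the bound.

(c) Applying $Jh$ to $h-f(h)v$ gives $f(h)\,(Jh)(v)\ge0$ for all $h$. Since $J$ is continuous, $(Jh)(v)$ vanishes on $\ker f$. Taking $h=v$ now gives $f(v)>0$. ∎

## 3. Main Results

From here to the end of Corollary 3.8, $E$ is superreflexive, and $q,L,|\cdot|$ are as in Lemma 2.1. We write $A=I-T$.

The first lemma finds a direction that crosses a badly complemented hyperplane and whose norming functionals are negative on a prescribed vector.

**Lemma 3.1.** *Let $\|f\|=\|v\|=1$ and $\pi(f)\ge\eta$, where $0<\eta\le1$. Then there is a unit vector $h$ such that*
$$f(h)\ge\frac{\eta}{80},\qquad j(v)\le-\frac{\eta}{16}\quad\text{for every }j\in J(h). \tag{3.1}$$

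*Proof.* Put $a=f(v)$. We construct a vector $w$ and take $h=w/\|w\|$. Every $j\in J(h)$ then satisfies $\|j\|=1$ and $j(w)=\|w\|$.

Suppose $a\le1/4$. Choose a unit vector $x$ with $f(x)=1$, and let $w=x-3v$. Then $f(w)\ge1/4$ and $2\le\|w\|\le4$. Also $3j(v)=j(x)-\|w\|\le-1$. This gives (3.1).

Suppose $a>1/4$. The projection $I-f\otimes v/a$ has norm at least $1+\eta$. Hence there is a unit vector $x$ with $f(x)\ge0$ and $\|x-sv\|\ge1+\eta/2$, where $s=f(x)/a$. Necessarily $\eta/2\le s\le4$. Let $w=x-(s-\eta/4)v$. Then
$$f(w)=\frac{a\eta}{4}\ge\frac{\eta}{16},\qquad 1+\frac\eta4\le\|w\|\le5.$$
Finally, $1+\eta/4\le j(w)\le1-(s-\eta/4)j(v)$, so $j(v)\le-\eta/16$. ∎

**Lemma 3.2.** *Let $S$ be nonempty, bounded, closed and convex. Let $\delta,\rho>0$, and let $y\in H_\eta(S)$ with $\operatorname{dist}(y,S)\le\rho$. Every pseudocontraction whose domain contains $\operatorname{co}(S\cup\{y\})+\delta B$ satisfies*
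$$\|Ay\|\le\Lambda\sup_{x\in S+\delta B}\|Ax\|, \tag{3.2}$$
*where $\Lambda\ge1$ depends only on $\eta$, $\rho/\delta$, $q$ and $L$.*

*Proof.* (I) The set
$$\Gamma=\{(t,k):0\le t\le1,\ k\in(1-t)S+ty\}$$
is convex and weakly compact. Define
$$\Phi(x)=\min_{(t,k)\in\Gamma}\big(t+\delta^{-q}|x-k|^q\big).$$
Then $\Phi\ge0$ and $\Phi(y)\le1$. If $\Phi(x)\le1$, a minimizing pair satisfies $\|x-k\|\le\delta$, so $x$ is in the domain of $T$.

(II) Suppose that $\Phi(x)\le1$, $x\notin S+\delta B$ and $Ax\ne0$. Let $(t,k)$ be a minimizing pair. Then $t>0$. Put $g=\delta^{-q}D_{x-k}$.

For $z\in S$, differentiate the minimized expression along the segment from $(t,k)$ to $(0,z)$. This gives $g(k-z)\ge t$. Therefore
$$t\le g(k)-\sigma_S(g)\le t\big(g(y)-\sigma_S(g)\big),$$
and so
$$1\le g(y)-\sigma_S(g)\le\rho\|g\|. \tag{3.3}$$
Since $y\in H_\eta(S)$, the first inequality forces $\pi(g)\ge\eta$.

Let $h$ be given by Lemma 3.1 for $f=g/\|g\|$ and $v=Ax/\|Ax\|$. Set
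$$a=\frac{\eta\delta}{80\rho},\qquad s=\Big(\frac a{2L}\Big)^{1/(q-1)},\qquad b=\frac{sa}2,\qquad x'=x-s\delta h.$$
Use the same pair $(t,k)$ to estimate $\Phi(x')$. By (2.1), (3.1) and (3.3),
$$\Phi(x')\le\Phi(x)-sa+Ls^q=\Phi(x)-b. \tag{3.4}$$
In particular, $x'$ is in the domain of $T$. By (1.1), some $j\in J(h)$ satisfies $j(Ax')\le j(Ax)$. Hence (3.1) gives
$$\|Ax'\|\ge\frac\eta{16}\|Ax\|>0. \tag{3.5}$$

(III) We may assume $Ay\ne0$. Start at $y$ and repeat step (II) as long as the current point is outside $S+\delta B$. By (3.4), there are at most $1/b$ steps. By (3.5), inequality (3.2) holds with $\Lambda=(16/\eta)^{1/b}$. ∎

This constant is exponential in a power of $\rho/\delta$. Applying the lemma on a sequence of scales makes it polynomial.

**Theorem 3.3.** *Let $E$ be superreflexive and $0<\eta\le1$. There is $d=d(\eta,q,L)$ with the following property. Let $S$ be nonempty, bounded, closed and convex, let $\delta>0$ and $y\in H_\eta(S)$, and put $\rho=\operatorname{dist}(y,S)$. Then every pseudocontraction $T$ whose domain contains $S+(\delta+2\rho)B$ satisfies*
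$$\|y-Ty\|\le\Big(1+\frac\rho\delta\Big)^d\sup_{x\in S+\delta B}\|x-Tx\|. \tag{3.6}$$
*No continuity of $T$ is required.*

*Proof.* Let $z_0\in S$ be a nearest point to $y$. If $\rho\le\delta$, then $y\in S+\delta B$ and there is nothing to prove. Assume $\rho>\delta$, and put $m=\eta\rho/40$.

(I) We show that
$$f(y)+2m\le\sigma_S(f)\qquad\text{whenever }\|f\|=1\text{ and }\pi(f)<\eta/2. \tag{3.7}$$
The Hahn–Banach theorem gives a unit functional $g$ with $g(y)-\sigma_S(g)=\rho$. Let $s=\eta/20$. By Lemma 2.4(a),
$$f(y)+sg(y)\le\sigma_S(f+sg)\le\sigma_S(f)+s\sigma_S(g).$$
Since $s\rho=2m$, this is (3.7).

(II) For $0<t\le1$, define
$$K_t=(1-t)S+ty,\qquad W_t=K_t+tmB.$$
Replacing $y$ by $z_0$ shows that $W_t\subset S+t(\rho+m)B$.

Let $t\le1/2$ and $x\in W_{2t}$. For $f$ as in (3.7),
$$f(x)\le(1-2t)\sigma_S(f)+2tf(y)+2tm\le(1-t)\sigma_S(f)+tf(y)=\sigma_{K_t}(f).$$
Thus $x\in H_{\eta/2}(K_t)$.

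Write $x=(1-2t)z+2ty+2tmu$ with $z\in S$ and $u\in B$. The point $(1-2t)z+tz_0+ty$ belongs to $K_t$. Hence $\operatorname{dist}(x,K_t)\le t(\rho+2m)$.

Apply Lemma 3.2 to $K_t$ and $x$, with parameter $\eta/2$ and thickness $tm$. The required domain lies in $S+2\rho B$. The ratio of the distance bound to the thickness is $2+40/\eta$. We obtain
$$\sup_{W_{2t}}\|A\,\cdot\,\|\le\Lambda\sup_{W_t}\|A\,\cdot\,\|, \tag{3.8}$$
where $\Lambda$ depends only on $\eta,q,L$.

(III) Let $n$ be the least integer with $2^n\ge2\rho/\delta$. Then $W_{2^{-n}}\subset S+\delta B$ and
$$2^n\le4\rho/\delta\le(1+\rho/\delta)^2.$$
Since $y\in W_1$, applying (3.8) $n$ times proves (3.6) with $d=2\log_2\Lambda$. ∎

We next show that the hull (1.3) cannot be enlarged.

**Theorem 3.4.** *Let $E$ be superreflexive, and let $U$ be a bounded set such that $\overline{\mathrm{co}}\,U$ has nonempty interior. Assume that $U$ is convex or that $E$ is uniformly convex. Let $y\in E$, and let $C$ be any closed convex set containing $U\cup\{y\}$. The following are equivalent.*

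(a) *$y\in H(U)$.*

(b) *Whenever $T_n:C\to E$ are nonexpansive and $\sup_{x\in U}\|x-T_nx\|\to0$, one has $\|y-T_ny\|\to0$.*

*If (a) fails, then (b) fails for mappings that are nonexpansive on all of $E$.*

*Proof.* Put $S=\overline{\mathrm{co}}\,U$. After a translation, assume $rB\subset S$ with $r>0$.

(I) Assume (a), and let $T_n$ be as in (b). Their residuals tend to zero uniformly on $S$. This follows from continuity if $U$ is convex, and from Lemma 2.2 otherwise.

Fix $0<\theta<1$ and put $\delta=(1-\theta)r$. Choose $\eta$ and $y'\in H_\eta(S)$ with $\|y-y'\|\le\delta$. Since $H_\eta(S)$ is convex and contains $rB$, it contains $\theta y$. Thus $\theta^2y\in H_\eta(\theta S)$. Moreover,
$$\theta S+\delta B\subset S,\qquad \operatorname{co}(\theta S\cup\{\theta^2y\})+\delta B\subset C.$$
Lemma 3.2 shows that the residual of $T_n$ at $\theta^2y$ tends to zero. Residuals of nonexpansive mappings are 2-Lipschitz, so
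$$\limsup_n\|y-T_ny\|\le2(1-\theta^2)\|y\|.$$
Letting $\theta\to1$ proves (b).

(II) Assume $y\notin H(U)$. Since $H(U)$ is closed, $\theta y\notin H(U)$ for some $0<\theta<1$. Hence there are unit functionals $f_n$ with $\pi(f_n)<1/n$ and $\theta f_n(y)>\sigma_S(f_n)\ge r$. In particular,
$$f_n(y)-\sigma_S(f_n)\ge c:=(\theta^{-1}-1)r.$$
Choose $v_n$ with $f_n(v_n)=1$ and $\|I-f_n\otimes v_n\|\le1+1/n$. Define
$$T_nx=\frac n{n+1}\Big(x-\big(f_n(x)-\sigma_S(f_n)\big)^+v_n\Big). \tag{3.9}$$
By Lemma 2.4(b), $T_n$ is nonexpansive on $E$. Its residual at $x\in S$ is $\|x\|/(n+1)$. Since $\|v_n\|\ge1$, we have $\liminf_n\|y-T_ny\|\ge c$. ∎

**Theorem 3.5.** *For a superreflexive space $E$, the following are equivalent.*

(a) *$\pi(E)>0$.*

(b) *There is $d$ such that, for every pseudocontraction $T:E\to E$, every $z\in E$ and all $r,R>0$,*
$$\sup_{\|x-z\|\le R}\|x-Tx\|\le\Big(1+\frac Rr\Big)^d\sup_{\|x-z\|\le r}\|x-Tx\|. \tag{3.10}$$

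(c) *If nonexpansive mappings $T_n:E\to E$ converge to $I$ uniformly on $B$, then they do so uniformly on $2B$.*

(d) *Every continuous pseudocontraction $T:E\to E$ satisfies $\|Tx\|\le M(1+\|x\|)^k$ for some $M$ and $k$.*

*When these conditions hold, a pseudocontraction on an open convex set that fixes every point of some ball is the identity.*

*Proof.* Assume (a), and put $\eta=\min\{1,\pi(E)\}$. Then $H_\eta(\{z\})=E$, so Theorem 3.3 gives (b). The last assertion follows from Lemma 3.2, with $S$ the centre of the fixed ball and $\delta$ small.

Clearly (b) implies (c). It also implies (d), because a continuous mapping is bounded on some ball about $0$.

Now suppose $\pi(E)=0$. Choose unit functionals $f_n$ and vectors $v_n$ with $f_n(v_n)=1$ and $\|I-f_n\otimes v_n\|\le1+e^{-2n}$. Then $1\le\|v_n\|\le3$.

The mappings (3.9), with $S=B$, violate (c). To see this, evaluate them at points $y_n$ with $f_n(y_n)=\|y_n\|=2$.

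To disprove (d), put
$$A_nx=e^{-2n}x+(f_n(x)-n)^+v_n,\qquad A=\sum_{n\ge1}e^nA_n.$$
On a bounded set only finitely many of the nonlinear terms are nonzero, so $A$ is continuous. By Lemma 2.4(b), $j(A_nx-A_ny)\ge0$ for every $j\in J(x-y)$. Hence $I-A$ is a pseudocontraction.

Let $x=(n+1)v_n$, and let $\varphi$ be a unit functional norming $v_n$. Since $A_k0=0$, we have $\varphi(A_kx)\ge0$ for all $k$. Also $\varphi(A_nx)\ge1$. Thus $\|Ax\|\ge e^n$, while $\|x\|\le3(n+1)$. ∎

We turn to examples. Complex spaces are regarded as real Banach spaces, so no complex linearity or analyticity is imposed on the mappings.

**Theorem 3.6.** *Let $1<p<\infty$ and $p\ne2$. There is $c_p>0$ such that $\pi(E)\ge c_p$ for each of the following spaces:*

(a) *$W_0^{1,p}(\Omega)$ with norm $\|\nabla u\|_p$, where $\Omega\subset\mathbb R^n$ is nonempty, bounded and open;*

(b) *the Schatten class $S_p$ over a real or complex Hilbert space of dimension at least three;*

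(c) *the Hardy space $H^p$ of the disc.*

*Consequently, (3.10) holds in these spaces with $d$ depending only on $p$.*

*Proof.* These spaces satisfy (2.1) with $q=\min\{p,2\}$ and $L$ depending only on $p$ (see [16, 19]). So only the first assertion needs proof. Let $P=I-f\otimes v$, where $\|f\|=f(v)=1$. We may assume $\|v\|\le3$, since otherwise $\|P\|>2$.

(I) Suppose that $v=v_1+v_2+v_3$, where
$$f(v_i)\ge\tfrac16,\qquad \Big\|\sum_ia_iv_i\Big\|^p=\sum_i|a_i|^p\|v_i\|^p\quad(a_i\in\mathbb R). \tag{3.11}$$
We claim that $\|P\|\ge1+c$, with $c>0$ depending only on $p$. The argument is the classical one for hyperplanes of $\ell_p^3$.

The span of the vectors $e_i=v_i/\|v_i\|$ is isometric to $\ell_p^3$ and invariant under $P$. The restriction of $P$ is determined by the numbers
$$w_i=\|v_i\|\in[1/6,3],\qquad f_i=f(e_i)\in[1/18,1].$$
By compactness, it suffices to show that such a restriction never has norm at most one.

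If it did, Lemma 2.4(c) would give $\sum_iw_i|h_i|^{p-1}\operatorname{sgn}h_i=0$ whenever $\sum_if_ih_i=0$. Taking $h=e_i/f_i-e_k/f_k$ shows that the three numbers $w_if_i^{1-p}$ are equal. Taking $h=2e_1/f_1-e_2/f_2-e_3/f_3$ then gives $2^{p-1}=2$, which is false.

(II) In case (a), put $\tau_sv=\max\{-s,\min\{v,s\}\}$. The path $s\mapsto\tau_sv$ is continuous in $W_0^{1,p}(\Omega)$, starts at $0$, and tends to $v$. Choose $s<t$ with $f(\tau_sv)=1/3$ and $f(\tau_tv)=2/3$. The functions $\tau_sv$, $\tau_tv-\tau_sv$ and $v-\tau_tv$ have disjointly supported gradients. They satisfy (3.11).

(III) For case (b), first let $Z$ be the space of real $3\times3$ matrices with the Schatten $p$-norm. We show that
$$\|I-K\|>1\quad\text{for every rank-one operator }K\text{ on }Z. \tag{3.12}$$
Suppose that $\|I-g\otimes u\|\le1$ with $g,u\ne0$. By the singular value decomposition, we may assume that $u$ is diagonal and nonnegative. Lemma 2.4(c) gives $g(u)>0$.

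Conjugation by a diagonal sign matrix is an isometry of $Z$ fixing $u$. Averaging over these conjugations gives $\|I-\bar g\otimes u\|\le1$, where $\bar g(h)=g(\operatorname{diag}h)$. Note that $\bar g(u)>0$.

Let $h$ have zeros on the diagonal and ones elsewhere. Then $\bar g(h)=0$. Its eigenvalues are $2,-1,-1$, and every diagonal entry of $|h|^{p-2}h$ equals $(2^{p-1}-2)/3$. Thus $(Jh)(u)$ is a nonzero multiple of $\operatorname{tr}u>0$. This contradicts Lemma 2.4(c) and proves (3.12).

By compactness, there is $c'>0$ such that $\|I-K\|\ge1+c'$ whenever $K$ has rank one and $1/6\le\|K\|\le3$.

Now take a Schmidt expansion $v=\sum_ks_ku_k$, where $u_k=\langle\,\cdot\,,b_k\rangle a_k$ and $(a_k)$, $(b_k)$ are orthonormal. Add zero terms if necessary so that there are at least three. The numbers $t_k=s_kf(u_k)$ sum to $1$.

If all $|t_k|\le1/6$, cut the series where its partial sums first reach $1/6$ and where they first reach $2/3$. The resulting three parts of $v$ satisfy (3.11).

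Otherwise, relabel so that $|t_1|>1/6$. Let $Q$ take the entrywise real part of the $3\times3$ corner determined by $a_1,a_2,a_3$ and $b_1,b_2,b_3$. This is a real-linear norm-one projection onto an isometric copy of $Z$. We have $QP|_Z=I-K$, where $K=f|_Z\otimes Qv$ and
$$1/6<|t_1|\le\|Ku_1\|\le\|K\|\le3.$$
Hence $\|P\|\ge1+c'$.

(IV) Case (c) uses the known fact that subtracting the constant term is not contractive on $H^p$. Indeed, for $g(z)=z+az^2$ and small real $a\ne0$,
$$\frac1{2\pi}\int_0^{2\pi}|g|^{p-2}\operatorname{Re}g\,d\theta=\frac{p-2}2\,a+O(a^2)\ne0.$$
So there is a real $s$ with $\|g+s\|_p<\|g\|_p$.

Let $h_n(z)=v(z)(g(z^n)+s)$. The functions $v(z)g(z^n)$ tend weakly to zero, and $Pv=0$. Hence $Ph_n-v\,g(z^n)\to0$ in norm. By Fejér's lemma on periodic functions, $\|v\,G(z^n)\|_p\to\|v\|_p\|G\|_p$ for every $G$ continuous on the circle. Therefore
$$\|P\|\ge\frac{\|g\|_p}{\|g+s\|_p}>1.\qquad∎$$

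In the next theorem, equivalent norms carry the topology of uniform convergence on $B$.

**Theorem 3.7.** *On a separable infinite-dimensional superreflexive space, the equivalent norms satisfying the conditions of Theorem 3.5 form a dense open set.*

*Proof.* A small change of norm changes the norms of all projections by a uniformly small factor. This gives openness.

Uniformly convex norms are dense: add a small multiple of the square of such a norm to the square of the given norm. So we may assume that $\|\cdot\|$ is uniformly convex.

Choose a weakly null sequence of unit vectors $x_n$ with $\|x_n\pm x_m\|\ge1/2$ for $n\ne m$, and choose $g_n\in J(x_n)$. Passing to a subsequence, assume $g_n\rightharpoonup g$. Uniform convexity gives $a>0$ with $|g_m(x_n)|\le1-a$ for $m\ne n$.

Let $(\varphi_k)$ be a norming sequence of unit functionals, and let $(\psi_n)$ list each $\pm\varphi_k$ infinitely often. For $0<b\le\min\{a/4,1/5\}$, define
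$$u_n=(1+3b)(g_n+b\psi_n),\qquad N(x)=\max\Big\{\|x\|,\ \sup_n|u_n(x)|\Big\}.$$
Then
$$\|x\|\le N(x)\le(1+3b)(1+b)\|x\|\le2\|x\|.$$
Also $u_n(x_n)\ge1+b$, and $|u_m(x_n)|\le1$ for $m\ne n$.

Let $P=I-f\otimes v$ be any projection onto a closed hyperplane, normalized so that $\|v\|=f(v)=1$. Some $\varphi=\pm\varphi_k$ satisfies $|g(v)+b\varphi(v)|>b/2$. Consequently $|u_n(v)|\ge b/2$ for infinitely many $n$. For those $n$, put
$$h_n=x_n-\tfrac b4\operatorname{sgn}(u_n(v))\,v.$$
The numbers $\|h_n\|$ and $|u_m(h_n)|$, $m\ne n$, are at most $1+b/2$, whereas $u_n(h_n)\ge1+b/2$. Thus
$$N(h_n)=u_n(h_n)\le N(x_n)-b^2/8.$$
On the other hand, $Ph_n=x_n-f(x_n)v$ and $f(x_n)\to0$. Since $N(x_n)\le2$, the norm of $P$ with respect to $N$ is at least $1+b^2/16$.

Hence $\pi(E,N)>0$. As $b\to0$, the norm $N$ tends to $\|\cdot\|$. ∎

Finally, we return to (1.2). When the common fixed point set has interior, all constraints given by badly complemented hyperplanes can be discarded.

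**Corollary 3.8.** *Let $C$ be a bounded closed convex subset of a uniformly convex, 2-uniformly smooth space. Let $T_1,\dots,T_N:C\to C$ be strict pseudocontractions whose common fixed point set $\mathcal F$ has nonempty interior. Fix $x_0\in C$ and $0<\eta\le1$. If $\overline{\mathrm{co}}\,Z_n$ is replaced in (1.2) by $C\cap H_\eta(Z_n)$, then $x_n\to P_{\mathcal F}x_0$ in norm.*

*Proof.* The set $\mathcal F$ is closed and convex by Lemma 2.3 and strict convexity. Translate so that $rB\subset\mathcal F$, and put $S_n=\overline{\mathrm{co}}\,Z_n\supset\mathcal F$. By Lemmas 2.2 and 2.3, $\sup_{x\in S_n}\|x-T_ix\|\to0$ for each $i$.

Fix $0<\theta<1$. Apply Lemma 3.2 to $\theta S_n$ and $\theta x_{n+1}$, with $\delta=(1-\theta)r$ and $\rho=\operatorname{diam}C$. The required domain lies in $C$, and $\theta S_n+\delta B\subset S_n$. The constant is independent of $n$, so the residual of $T_i$ at $\theta x_{n+1}$ tends to zero. Since $T_i$ is Lipschitz, letting $\theta\to1$ gives $x_n-T_ix_n\to0$.

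By Lemma 2.3, every weak cluster point of $(x_n)$ lies in $\mathcal F$. Also $\|x_{n+1}-x_0\|\le\|P_{\mathcal F}x_0-x_0\|$. Hence $x_n\rightharpoonup P_{\mathcal F}x_0$ and $\|x_n-x_0\|\to\|P_{\mathcal F}x_0-x_0\|$. Uniform convexity gives norm convergence. ∎

**Remark 3.9.** Superreflexivity cannot be omitted from Theorems 3.3–3.5. In $C[0,1]$, Daugavet's identity $\|I-K\|=1+\|K\|$ for rank-one $K$ [20] gives $\pi(E)\ge1$. Nevertheless, pointwise truncation to $[-1,1]$ is nonexpansive and fixes exactly the unit ball.

The interior assumption in Theorem 3.4 cannot be omitted either. A constant mapping fixes only one point $z$, whereas $H(\{z\})=E$ when $\pi(E)>0$.

We do not know whether reflexivity can replace superreflexivity, and we make no claim that the exponent $d$ is optimal.
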